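# Minimax Rates for Kendall Functional Principal Component Analysis of Non-Gaussian Longitudinal Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kendall's τ function yields principal components for heavy-tailed and skewed curves, but it is hard to estimate from longitudinal data because it divides by an unobserved distance between two subjects. With $N$ subjects and $M$ noisy measurements per subject, the existing uniform error bound contains a term $M^{-1}$. We replace it by $M^{-2a\beta/(4\beta+1)}$, where $\beta$ is the smoothness of the curves and the exponent $a$ measures how rarely two curves nearly coincide. For many infinite-rank processes, including some without a mean, $a$ can be arbitrarily large, so the term is negligible when $M$ is any positive power of $N$. The eigenfunctions are moreover estimated at a one-dimensional smoothing rate. For every $a\ge2$, we prove that both rates are minimax optimal up to logarithmic factors.

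## 1 Introduction

Functional data analysis treats the record of each subject as a random curve, and principal components are its main tool for reducing dimension. A general account is given by Ramsay and Silverman (2005).

In longitudinal studies, each curve is seen with error at a few irregular times. Yao et al. (2005) estimated the covariance function in this setting by pooling subjects. Hall et al. (2006) showed that its eigenfunctions can be estimated at a one-dimensional rate, and Li and Hsing (2010) obtained uniform rates. More recently, Zhou et al. (2025) treated eigenfunctions of growing index, and Yan and Yao (2026) established minimax rates from sparse to dense designs. These results require at least four moments of the process.

Several robust alternatives are available. Spherical principal components were developed by Locantore et al. (1999) and Gervini (2008). Applying the same normalization to the difference of two curves gives Kendall's τ function $K$, which was studied for fully or densely observed curves by Zhong et al. (2021b) and Wang et al. (2023). For sparse designs, Boente and Salibián-Barrera (2021) proposed a method for elliptical processes, and Shao and Yao (2023) obtained rates for the covariance of a pointwise transform of the process.

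The closest work to ours is Zhong et al. (2021a), who estimated $K$ from longitudinal data. For curves with bounded derivative and twice differentiable $K$, their Theorems 2 and 3 state the uniform rate

$$
\Big(\frac{\log N}{NM^2h^2}\Big)^{1/2}+h^2+M^{-1}+h' \tag{1}
$$

for $K$ and its eigenfunctions, where $h$ and $h'$ are bandwidths. With the best bandwidths, $M^{-1}$ dominates whenever $M\le N/\log N$. We know of no sharper bound, and no lower bound, for this problem.

This paper determines the optimal rate up to logarithms. Under the smoothness just described, we obtain

$$
\Big(\frac{\log N}{N}\Big)^{1/2}+\Big(\frac{\log N}{NM^2}\Big)^{1/3}+M^{-2a/5}
\quad\text{and}\quad
\Big(\frac{\log N}{N}\Big)^{1/2}+\Big(\frac{\log N}{NM}\Big)^{2/5}+M^{-2a/5}
$$

for $K$ and for its eigenfunctions, respectively. Roughly, $x^{-a}$ bounds the probability that two curves lie within relative distance $1/x$. For example, let $M=N^{1/10}$ and let the curves follow a smooth Cauchy process of infinite rank. Then (1) gives $N^{-0.1}$, whereas our rates are $N^{-0.4}$ and $N^{-0.44}$ up to logarithms.

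There are three contributions. First, we construct an estimator of $K$ whose bias is corrected to arbitrarily high order, with no moment condition on the size of the curves. Second, we refine its eigenfunctions so that they attain the one-dimensional smoothing rate. Third, we prove lower bounds that match every term up to logarithms when $a\ge2$. They also show that the rate must depend on $a$.

## 2 Methodology

### 2.1 Kendall Functional Principal Component Analysis

Let $X_1,X_2,\dots$ be independent copies of a random function $X$ on $[0,1]$. Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2[0,1]$. Write $\|\cdot\|_{(\gamma)}$ for the norm of the Hölder space $C^\gamma$, which includes the supremum norm. For integer $\gamma$, this space consists of the functions whose derivative of order $\gamma-1$ is Lipschitz.

With $D=X_1-X_2$ and $Q=\|D\|^2$, Kendall's τ function is

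$$
K(s,t)=E\{D(s)D(t)/Q\}.
$$

We use the same letter for a kernel and its integral operator. The targets are $K$ and its orthonormal eigenfunctions $\phi_k$, with eigenvalues $\rho_1\ge\rho_2\ge\cdots$.

If $X$ has independent Karhunen–Loève scores, the covariance eigenfunctions are eigenfunctions of $K$. This follows from the sign-change argument of Zhong et al. (2021a), and Wang et al. (2023) give a more general symmetry condition. Our results concern $K$ itself and need no symmetry.

### 2.2 Estimation

We observe

$$
Y_{ij}=X_i(t_{ij})+\epsilon_{ij},\qquad i=1,\dots,N,\quad j=1,\dots,m_i,
$$

where $m_i\ge M$ and the errors have unknown variance $\sigma^2$. The procedure depends on numbers $\beta\ge1$ and $a>0$ and on a fixed integer $\kappa$. Put

$$
\theta=\frac{2\beta}{4\beta+1},\qquad p=\lfloor a\rfloor,\qquad n=\Big\lfloor\frac{M}{6\kappa+2p+8}\Big\rfloor,\qquad r=n^{-\theta},
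$$

and define the rates

$$
\begin{aligned}
\delta_K&=\Big(\frac{\log N}{N}\Big)^{1/2}+\Big(\frac{\log N}{NM^2}\Big)^{\beta/(2\beta+1)}+M^{-a\theta},\\
\delta_\phi&=\Big(\frac{\log N}{N}\Big)^{1/2}+\Big(\frac{\log N}{NM}\Big)^{\theta}+M^{-a\theta}.
\end{aligned}
$$

Let $P_j$ be the orthogonal projection onto piecewise polynomials of degree less than $2\beta$ on $2^j$ equal cells. Let $\{\psi_{jv}\}_v$ be the orthonormal basis of its range formed by the Legendre polynomials of the cells.

Take three disjoint sets of subjects $I_1,I_2,I_3$, each of size $\lfloor N/3\rfloor$. From the measurements of each subject, draw at random $6\kappa+2p+8$ disjoint folds of size $n$. From one fold, compute

$$
\hat X_i[f]=\frac1n\sum_{l\in\text{fold}}Y_{il}f(t_{il}),\qquad
\hat X_i^{(j)}=\sum_v\hat X_i[\psi_{jv}]\psi_{jv},\qquad
\hat V_i=\frac1n\sum_{l\in\text{fold}}Y_{il}^2 .
$$

For a pair of subjects, labelled 1 and 2, put $\hat D=\hat X_1-\hat X_2$ in either notation. A prime denotes a second fold. Each step below, and each copy of a statistic within a step, uses its own folds. The allocation of folds is the same for all subjects and pairs.

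**Step 1: scales and error variance.** Let $\hat R_i^2$ be one plus the median of $2\kappa+1$ copies of $\hat V_i$. With $2^j\asymp(Nn^2)^{1/(4\beta+1)}$ and three further folds, put

$$
\hat\sigma^2=\frac{\sum_{i\in I_1}\hat R_i^{-2}\{\hat V_i-\langle\hat X_i^{(j)},\hat X_i^{(j)\prime}\rangle\}}{\sum_{i\in I_1}\hat R_i^{-2}} .
$$

**Step 2: a pilot distance.** Let $j_0$ be the least integer with $2^{-\beta j_0}\le r$. For $j\ge0$, define two sequences of estimates of $Q$:

$$
\hat Q_j^{\rm I}=\langle\hat D^{(j_0+j)},\hat D^{(j_0+j)\prime}\rangle,\qquad
\hat Q_j^{\rm II}=\hat V_1+\hat V_2-2\hat\sigma^2-2\langle\hat X_1^{(j_0+j)},\hat X_2^{(j_0+j)}\rangle .
$$

All levels $j$ of one copy of a sequence use the same folds. Let $S_0$ be the median of $2\kappa+1$ copies of $\hat Q_0^{\rm I}$, and set

$$
\hat R=\hat R_1+\hat R_2,\qquad S=\max(S_0,r^2\hat R^2),\qquad \hat\eta=r\hat R/\sqrt S\in(0,1].
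$$

Call the pair *close* if $S<\hat R^2/\sqrt n$, and *distant* otherwise.

**Step 3: the inverse squared distance.** The choice of sequence and truncation level depends on the pair.

- For a close pair, use sequence I and $J=\lceil(a/2)\log_2(1/\hat\eta)\rceil$.
- For a distant pair, use sequence II and $J=\lceil\frac12\log_2N\rceil$.

Take $p$ copies $(\hat Q_{\nu j})_{j\ge0}$, $\nu=1,\dots,p$, of the chosen sequence. Put $\hat u_{\nu0}=1-\hat Q_{\nu0}/S$, and $\hat u_{\nu j}=(\hat Q_{\nu,j-1}-\hat Q_{\nu j})/S$ for $j\ge1$. Estimate $1/Q$ by

$$
\hat W=\frac1S\Big\{1+\sum_{l=1}^p\ \sum_{\substack{j_1,\dots,j_l\ge0\\ j_1+\dots+j_l\le J}}\hat u_{1j_1}\cdots\hat u_{lj_l}\Big\}. \tag{2}
$$

**Step 4: pooling.** A pair estimates $\langle f,Kg\rangle$ by

$$
\Psi(f,g)=\hat W\,\hat D[f]\,\hat D'[g].
$$

For $I=I_2$ or $I_3$, divide $I$ into $\lceil8\log N\rceil$ groups of nearly equal size. Average $\Psi(f,g)$ over all pairs within each group, and let $\hat K_I(f,g)$ be the median of these averages. With $2^{-2\beta j}\asymp\delta_K$, define $\hat K$ as the symmetric part of

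$$
\sum_{v,w}\hat K_{I_2}(\psi_{jv},\psi_{jw})\,\psi_{jv}(s)\psi_{jw}(t).
$$

**Step 5: eigenfunctions.** Let $(\bar\rho,\bar\phi)$ be the $k$th eigenpair of $\hat K$. Let $H$ be the inverse of $\bar\rho-\hat K$ on the orthogonal complement of $\bar\phi$, extended by $H\bar\phi=0$. If the inverse does not exist, set $H=0$. With $2^{-2\beta j}\asymp\delta_\phi$, take the Newton step

$$
\hat\phi_k=\bar\phi+H\hat g,\qquad \hat g=\sum_v\hat K_{I_3}(\psi_{jv},\bar\phi)\,\psi_{jv}.
$$

**Remark 1.** Formula (2) estimates the first terms of the series $1/Q=S^{-1}\sum_l(1-Q/S)^l$. Sequence I is accurate when $Q$ is small, but its noise at fine levels does not average out over pairs. In sequence II, fine levels enter only through a product between the two subjects, whose noise does average out. However, sequence II has an error of order $n^{-1/2}$ no matter how small $Q$ is. This is why we use both.

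**Remark 2.** Several ingredients are known from functional estimation. Expansion about a pilot with independent copies goes back to Ibragimov et al. (1986); see also Koltchinskii and Li (2023). Sequence I is a quadratic functional estimator of the kind studied by Bickel and Ritov (1988). Truncating several resolution levels jointly is an idea of Kerkyacharian and Picard (1996) and Robins et al. (2008). Medians of U-statistics were studied by Joly and Lugosi (2016).

## 3 Theory

### 3.1 Properties of Kendall's τ function

The integrand defining $K$ is singular at $D=0$. To measure the effect of the singularity, put $R_i=1+\|X_i\|$, $\Upsilon_i=1+\|X_i\|_{(\beta)}/R_i$, and

$$
R=R_1+R_2,\qquad \Upsilon=\Upsilon_1+\Upsilon_2,\qquad \Gamma=\frac{\|D\|_\infty}{\|D\|},\qquad \Lambda=\frac{R}{\|D\|}.
$$

All four quantities are at least one. The ratios $\Upsilon$ and $\Gamma$ describe the shape of the curves, and $\Lambda$ is large when two curves nearly coincide. We consider the condition

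$$
E\{\Gamma^4\Upsilon^q\,1(\Lambda\ge x)\}\le Lx^{-a}\quad\text{for all }x\ge1. \tag{3}
$$

It requires no moment of $\|X\|$, as the following result shows.

**Theorem 1.** *Let $\mu\in C^\beta$.*

*(a) Let $X=\mu+\varsigma Z$, where the scalar $\varsigma>0$ is independent of $Z$, and $1/\varsigma$ and $\|Z\|_{(\beta)}$ have moments of all orders. Suppose that, for every $d$, the projection of $Z$ on some $d$-dimensional subspace has a bounded density. Then for every $a$ and $q$, (3) holds with some $L$. If $\|Z\|_{(2\beta)}$ also has all moments, then $\sup_t\|K(\cdot,t)\|_{(2\beta)}<\infty$.*

*(b) Let $X=\mu+\sum_{l=1}^d\xi_lf_l$, where the $f_l\in C^{2\beta}$ are orthonormal and $(\xi_1,\dots,\xi_d)$ has a density bounded by $C(1+|x|)^{-d}$. Then for every $q$, (3) holds with $a=d$ and some $L$. Moreover, $\sup_t\|K(\cdot,t)\|_{(2\beta)}<\infty$.*

Part (a) places no restriction on the upper tail of $\varsigma$, and $Z$ may be skewed. It covers smooth Gaussian processes of infinite rank and the corresponding $t$-processes with any number of degrees of freedom.

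### 3.2 Consistency

Fix $\beta\ge1$, positive constants $a,\alpha,q,L$, and an index $k$.

**Assumption 1.** The curves, times and errors are mutually independent. The times are uniform on $[0,1]$. The errors are identically distributed, with mean zero and $E\epsilon_{ij}^4\le L$. The $m_i$ are nonrandom, and $m_i\ge M\ge N^\alpha$.

**Assumption 2.** Almost surely $X\in C^\beta$. Moreover, $P(\|X\|\le L)\ge1/2$ and $\sup_t\|K(\cdot,t)\|_{(2\beta)}\le L$.

**Assumption 3.** Almost surely $D\ne0$, and (3) holds.

**Assumption 4.** $\rho_l-\rho_{l+1}\ge1/L$ for $l=1,\dots,k$.

Random $m_i$ that are independent of the data are handled by conditioning. The smoothness conditions of Zhong et al. (2021a) correspond to $\beta=1$ with $\Upsilon$ bounded. They ask for approximately equally spaced times and state two moments for the errors, whereas we take uniform times and four moments.

Assumption 3 has no stated counterpart in their paper. Their proof instead treats the gradient of the normalized product as bounded, which fails near $D=0$. Theorem 4 below shows that the behaviour near $D=0$ affects the rate.

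**Theorem 2.** *There are $\kappa_0$ and $q_0$, depending only on $a$ and $\alpha$, with the following property. If $\kappa\ge\kappa_0$ and $q\ge q_0$, then, uniformly over the models satisfying Assumptions 1–3,*

$$
\sup_{s,t}|\hat K(s,t)-K(s,t)|=O_p(\delta_K).
$$

**Theorem 3.** *For the same $\kappa$ and $q$, uniformly over the models satisfying Assumptions 1–4, and with a suitable sign for $\phi_k$,*

$$
\sup_t|\hat\phi_k(t)-\phi_k(t)|=O_p(\delta_\phi).
$$

### 3.3 Optimality

Let $\mathcal P$ be the class of models satisfying Assumptions 1–4 with $m_i=M$ and standard normal errors.

**Theorem 4.** *Let $a\ge2$, and let $L$ be sufficiently large in terms of $a,\beta,q,k$. There is $c>0$ such that, for all large $N$,*

$$
\inf_{\check K}\sup_{\mathcal P}P\Big[\|\check K-K\|_\infty\ge c\big\{N^{-1/2}+(NM^2)^{-\beta/(2\beta+1)}+(M^\theta\log N)^{-a}\big\}\Big]\ge c,
$$

$$
\inf_{\check\phi}\sup_{\mathcal P}P\Big[\min_\pm\|\check\phi\pm\phi_k\|_\infty\ge c\big\{N^{-1/2}+(NM)^{-\theta}+(M^\theta\log N)^{-a}\big\}\Big]\ge c,
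$$

*where the infima run over all estimators.*

**Remark 3.** For $a\ge2$, the rates $\delta_K$ and $\delta_\phi$ are therefore minimax up to logarithms. When $M\asymp N^\alpha$, the rate $N^{-1/2}$ of fully observed curves is attainable up to logarithms if and only if

$$
\alpha\ge\max\Big\{\frac1{4\beta},\ \frac{4\beta+1}{4a\beta}\Big\}.
$$

The quantity $M^{-\theta}$ is the smallest distance at which two $\beta$-smooth curves can be told apart from $M$ measurements (Ingster, 1993). The term $M^{-a\theta}$ is thus the largest possible fraction of pairs that cannot be told apart.

**Remark 4.** To compare with (1), take $\beta=1$ and $M\asymp N^\alpha$. If $\alpha<1/2$ and $a>5/2$, both of our rates are smaller than (1) by a power of $N$. If $\alpha>1/2$ or $a<5/2$, then (1) with its best bandwidths lies below the lower bound, so no estimator attains it uniformly over $\mathcal P$. For $a<2$, this follows because the class contains the one with $a=2$.

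## 4 Conclusion and Discussion

The cost of not observing the distances between subjects is $M^{-a\theta}$. For the processes in Theorem 1(a), it can be made smaller than any power of $1/M$.

Several questions remain. First, the bounds differ by logarithmic factors, and we do not claim optimality for $a<2$ or treat bounded $M$. Second, the estimator uses $a$ and $\beta$, and its many folds serve the proof. We have not studied adaptive tuning or numerical performance. Third, the laws that force the term $M^{-a\theta}$ do not have independent scores. Whether the eigenfunctions can be estimated faster under independence, still without moments, is left open.

## A Supplementary Material

We write $x\lesssim y$ for $x\le Cy$, where $C$ depends only on fixed parameters. Throughout, $N$ is large.

### A.1 Proof of Theorem 1

(a) The density condition gives $\sup_zP(\|Z-z\|\le x)\le C_dx^d$ for every $d$. Hence $1/\|Z_1-z\|$ has all moments whenever the random function $z$ is independent of $Z_1$.

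By symmetry, it suffices to work on the event $\varsigma_1\ge\varsigma_2$. There $D=\varsigma_1(Z_1-z)$ with $z=\varsigma_2Z_2/\varsigma_1$, so

$$
\Lambda\le\frac{2(1+\|\mu\|)/\varsigma_1+\|Z_1\|+\|Z_2\|}{\|Z_1-z\|},\qquad
\frac{\|D\|_{(\gamma)}}{\|D\|}\le\frac{\|Z_1\|_{(\gamma)}+\|Z_2\|_{(\gamma)}}{\|Z_1-z\|}.
$$

Also $\Upsilon_i\le1+\|\mu\|_{(\beta)}+\|Z_i\|_{(\beta)}/\|Z_i+\mu/\varsigma_i\|$. By Hölder's inequality, $\Lambda$, $\Gamma$ and $\Upsilon$ have all moments, and Markov's inequality gives (3). The last claim follows from $\|K(\cdot,t)\|_{(2\beta)}\le E(\|D\|_{(2\beta)}^2/\|D\|^2)$.

(b) Here $\Gamma$, $\Upsilon$ and $\|D\|_{(2\beta)}/\|D\|$ are bounded. Let $\xi$ and $\xi'$ be the two score vectors. For large $x$, the event $\Lambda\ge x$ forces $\xi'$ into a ball about $\xi$ of radius $C(1+|\xi|)/x$. On this ball the density is $\lesssim(1+|\xi|)^{-d}$, so the conditional probability given $\xi$ is $\lesssim x^{-d}$. ∎

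### A.2 Proofs of Theorem 2 and Theorem 3

The projections $P_j$ are nested, have rank $\lesssim2^j$, and are uniformly bounded on $L^\infty$. Taylor's theorem on each cell gives

$$
\|f-P_jf\|_\infty\lesssim2^{-j\gamma}\|f\|_{(\gamma)},\qquad\gamma\le2\beta. \tag{4}
$$

We use repeatedly that $2/5\le\theta<1/2$, that $n^{-1}\le r^2\le n^{-1/2}$, and that $2^{j_0}/n^2\asymp r^4$.

**Lemma 1.** *Conditionally on the curves, the following hold.*

*(i) $\hat X_i[f]$ has mean $\langle X_i,f\rangle$ and variance $\lesssim\Upsilon_i^2R_i^2\|f\|^2/n$. Also, $\hat V_i$ has mean $\|X_i\|^2+\sigma^2$ and variance $\lesssim\Upsilon_i^4R_i^4/n$.*

*(ii) Let $\Pi$ be $P_j$ or $P_j-P_{j-1}$. Let $\hat f$ and $\hat g$ be independent, each of the form $\Pi\hat X_i^{(j)}$ or $\Pi\hat D^{(j)}$, with means $f$ and $g$. Then $\langle\hat f,\hat g\rangle$ has mean $\langle f,g\rangle$ and variance*

$$
\lesssim\Upsilon^4\{R^2(\|f\|^2+\|g\|^2)/n+R^42^j/n^2\}.
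$$

*If only subject $i$ is involved, $\Upsilon$ and $R$ may be replaced by $\Upsilon_i$ and $R_i$.*

*(iii) If $2\kappa+1$ independent variables each have mean squared distance at most $s^2$ from $z$, their median is farther than $xs$ from $z$ with probability at most $2^{2\kappa+1}x^{-2\kappa-2}$.*

*Proof.* Part (i) follows from $\|X_i\|_\infty\le\Upsilon_iR_i$ and Assumption 1.

For (ii), part (i) shows that the covariance operators $C_f$ and $C_g$ have norm $\lesssim\Upsilon^2R^2/n$. Their rank is $\lesssim2^j$, and the variance equals $\langle g,C_fg\rangle+\langle f,C_gf\rangle+\operatorname{tr}(C_fC_g)$.

In (iii), at least $\kappa+1$ of the variables must deviate by more than $xs$. Apply Chebyshev's inequality and a union bound. ∎

**Lemma 2.** *Let $\kappa\ge2/\alpha$ and $q\ge\max(4,8/\alpha)$. With probability $1-O(1/N)$, we have $\hat R_i\asymp R_i$ for all $i$. Moreover, $\hat\sigma^2-\sigma^2=O_p(\Delta)$, where $\Delta=(Nn)^{-1/2}+(Nn^2)^{-\theta}$.*

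*Proof.* Put $z_i=1+\|X_i\|^2+\sigma^2\asymp R_i^2$. By Lemma 1,

$$
P(|\hat R_i^2-z_i|>z_i/2\mid X_i)\lesssim\min\{1,(\Upsilon_i^4/n)^{\kappa+1}\}\le(\Upsilon_i^4/n)^{2/\alpha}.
$$

By (3) with $x=1$, the expectation of this bound is $\lesssim N^{-2}$. A union bound proves the first claim.

From now on, replace $\hat R_i$ by $R_i$ whenever $|\hat R_i^2-z_i|>z_i/2$. This changes the estimators only with probability $O(1/N)$. The modified $\hat R_i$ depends only on $X_i$ and its own folds, and always satisfies $\hat R_i\asymp R_i$ and $\hat R_i\ge1$.

The numerator of $\hat\sigma^2-\sigma^2$ is a sum of independent, identically distributed terms. Given $X_i$ and $\hat R_i$, the $i$th term has mean $\hat R_i^{-2}\|X_i-P_jX_i\|^2\lesssim\Upsilon_i^22^{-2\beta j}$ and variance $\lesssim\Upsilon_i^4(1/n+2^j/n^2)$. The average of the terms therefore has second moment $\lesssim\Delta^2$. Since $P(\|X\|\le L)\ge1/2$, the average of the $\hat R_i^{-2}$ is bounded away from zero with probability tending to one. ∎

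We now condition on the subjects in $I_1$ and assume that $|\hat\sigma^2-\sigma^2|\le C_0\Delta$. Constants may depend on $C_0$, which suffices for statements in probability. Note that $\Delta\lesssim n^{-1/2}$.

For a pair outside $I_1$, let $\mathcal F$ be generated by $X_1$, $X_2$ and the folds used for $\hat R$ and $S_0$. Let $\mathcal F_1$ be generated by $\mathcal F$ and all data of subject 1. Put

$$
\lambda=\min(\Lambda,1/r),\qquad\eta=r\lambda,\qquad\bar Q=R^2/\lambda^2=\max(Q,r^2R^2).
$$

Since $\eta\bar Q=\max(rR\sqrt Q,r^2R^2)$, Lemma 1(ii) and (4) give

$$
E\{(\hat Q_0^{\rm I}-Q)^2\mid X_1,X_2\}\lesssim\Upsilon^4(QR^2/n+r^4R^4)\lesssim\Upsilon^4\eta^2\bar Q^2. \tag{5}
$$

Define the $\mathcal F$-measurable variable $T=\Upsilon+|S_0-Q|/(\eta\bar Q)$. We write $x\preceq y$ if $x\lesssim T^cy$ for an exponent $c$ depending only on $a$. Only finitely many such exponents occur below, and we let $c_*$ be the largest. Choose $\kappa_0$ and $q_0$ so that Lemma 2 applies, $2\kappa_0+2>c_*$ and $q_0\ge2c_*$. Then (5) and Lemma 1(iii) give

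$$
E(T^{c_*}\mid X_1,X_2)\lesssim\Upsilon^q. \tag{6}
$$

**Lemma 3.** *With $b=\max(a/2-3,0)$,*

$$
|Q\,E(\hat W\mid\mathcal F)-1|\preceq\eta^{p+1}+N^{-1/2}+\Delta\min(\lambda^2,\sqrt n), \tag{7}
$$

$$
E(S^2\hat W^2\mid\mathcal F)\preceq\lambda^bN/\log N, \tag{8}
$$

$$
E[\{E(S\hat W\mid\mathcal F_1)\}^2\mid\mathcal F]\preceq\lambda^b. \tag{9}
$$

*Proof.* **(1) The pilot.** We have $|S-Q|\le|S_0-Q|+r^2\hat R^2\preceq\eta\bar Q$. If $T\eta\le1/2$, then $\bar Q=Q$ and $S\ge S_0\ge Q/2$. Otherwise, $S\gtrsim r^2R^2=\eta^2\bar Q\ge\bar Q/(4T^2)$. Writing $u_*=1-Q/S$, we conclude that

$$
\bar Q\preceq S,\qquad R^2/S\preceq\lambda^2,\qquad\hat\eta\preceq\eta,\qquad|u_*|\preceq\eta. \tag{10}
$$

**(2) The mean.** Let $u_j=E(\hat u_{\nu j}\mid\mathcal F)$. For $j\ge1$, put $\Pi_j=P_{j_0+j}-P_{j_0+j-1}$. By (4) and $\beta\ge1$, we have $\|\Pi_jX_i\|\preceq Rr2^{-j}$. Now $Su_j$ equals $-\|\Pi_jD\|^2$ for a close pair and $2\langle\Pi_jX_1,\Pi_jX_2\rangle$ for a distant pair. In both cases,

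$$
|u_j|\preceq\hat\eta^24^{-j},\qquad j\ge1.
$$

The sum $u=\sum_{j\ge0}u_j$ equals $u_*$ for a close pair. For a distant pair, it equals $u_*+2(\hat\sigma^2-\sigma^2)/S$, and $1/S\le\sqrt n$. Together with (10), this gives

$$
|u-u_*|\preceq\Delta\min(\lambda^2,\sqrt n)\lesssim1.
$$

In particular, $|u|\preceq1$ and $|u_0|\preceq1$.

The $p$ copies are independent given $\mathcal F$. Hence $S\,E(\hat W\mid\mathcal F)$ equals $\sum_{l=0}^pu^l$ minus the products $u_{j_1}\cdots u_{j_l}$ with $j_1+\dots+j_l>J$. Each such product contains a positive index, so their absolute values sum to

$$
\preceq\hat\eta^2\sum_{s>J}(1+s)^p4^{-s}\lesssim\hat\eta^2(1+J)^p4^{-J}.
$$

For a close pair, $4^{-J}\le\hat\eta^a$ and $\hat\eta(1+J)^p\lesssim1$, so this is $\lesssim\hat\eta^{a+1}\preceq\eta^{p+1}$. For a distant pair, it is $\lesssim N^{-1/2}$. Finally, $|u^l-u_*^l|\preceq|u-u_*|$, $Q/S\preceq1$, and

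$$
(Q/S)\sum_{l=0}^pu_*^l=1-u_*^{p+1}.
$$

This proves (7).

**(3) The second moment.** Write $|\cdot|_{\mathcal F}$ for the conditional $L^2$ norm. For a close pair, (5) and (10) give $|\hat u_{\nu0}|_{\mathcal F}\preceq1$. The same bound holds for a distant pair, because $\hat Q_0^{\rm II}$ has conditional variance $\preceq R^4/n\lesssim S^2$.

For $j\ge1$, Lemma 1(ii) bounds the conditional variance of $S\hat u_{\nu j}$, in either case, by

$$
\preceq R^4r^2/n+R^42^{j_0+j}/n^2\lesssim R^4r^42^j.
$$

Thus $|\hat u_{\nu j}|_{\mathcal F}\preceq\hat\eta^22^{j/2}$. By the triangle inequality and the independence of the copies,

$$
|S\hat W|_{\mathcal F}\preceq1+\hat\eta^2(1+J)^p2^{J/2}.
$$

For a distant pair, the square of the right side is $\lesssim N^{1/2}(\log N)^{2p}$, which gives (8).

For a close pair, the square is $\lesssim1+\hat\eta^{3-a/2}\lesssim\hat\eta^{-b}$. Closeness and (10) give

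$$
1/\hat\eta\le\sqrt{nS}/\hat R\le\hat R/\sqrt S\preceq\lambda.
$$

So $|S\hat W|_{\mathcal F}^2\preceq\lambda^b$. This gives (8) for a close pair, and also (9) by Jensen's inequality.

**(4) Averaging over the second subject.** It remains to prove (9) for a distant pair. The copies are also independent given $\mathcal F_1$. Hence $E(\hat W\mid\mathcal F_1)$ is expression (2) with $\hat u_{\nu j}$ replaced by $\bar u_{\nu j}=E(\hat u_{\nu j}\mid\mathcal F_1)$. Given $\mathcal F$, these variables are independent across $\nu$.

For $j\ge1$, we have $S\bar u_{\nu j}=2\hat X_1[\Pi_jX_2]$. By Lemma 1(i),

$$
|\bar u_{\nu j}|_{\mathcal F}\preceq|u_j|+\frac{R\|\Pi_jX_2\|}{S\sqrt n}\preceq2^{-j}.
$$

Also $|\bar u_{\nu0}|_{\mathcal F}\le|\hat u_{\nu0}|_{\mathcal F}\preceq1$. So $\sum_j|\bar u_{\nu j}|_{\mathcal F}\preceq1$, and (9) follows. ∎

**Lemma 4.** *Let $h_1,h_2\in(0,1]$ satisfy $h_1h_2\gtrsim r^a$. Let $f$ and $g$ be fixed functions with $L^1$ norms $\lesssim1$, $\|f\|^2\lesssim1/h_1$ and $\|g\|^2\lesssim1/h_2$. With probability at least $1-1/N$,*

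$$
|\hat K_I(f,g)-\langle f,Kg\rangle|\lesssim\min(\delta_K,\delta_\phi)+\Big\{\frac{\log N}{N}\Big(1+\frac1{nh_1}\Big)\Big(1+\frac1{nh_2}\Big)\Big\}^{1/2}.
$$

*Proof.* Put $\Phi(s)=E(\Gamma^4\Upsilon^q\lambda^s)$ for $s\ge0$. By (3),

$$
\Phi(s)\le L\Big(1+s\int_1^{1/r}x^{s-a-1}dx\Big)\lesssim
\begin{cases}1,&s<a,\\ \log n,&s=a,\\ r^{a-s},&s>a.\end{cases} \tag{11}
$$

**(1) Bias.** The three factors of $\Psi$ are independent given $\mathcal F$, and $|\langle D,f\rangle\langle D,g\rangle|\lesssim\Gamma^2Q$. By (6) and (7),

$$
|E\Psi-\langle f,Kg\rangle|\lesssim r^{p+1}\Phi(p+1)+N^{-1/2}+\Delta\min\{\Phi(2),\sqrt n\}.
$$

The first term is $\lesssim r^a$, since $p+1>a$. If $a>2$, the last term is $\lesssim\Delta$.

If $a\le2$, the last term is at most $N^{-1/2}+N^{-\theta}n^{1/2-2\theta}$. In this case $2\theta-1/2\ge3/10>a\theta(1-2\theta)$, so

$$
N^{-\theta}n^{1/2-2\theta}\le(N^{-1/2})^{2\theta}(r^a)^{1-2\theta}\le N^{-1/2}+r^a.
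$$

In both cases, the bias is $\lesssim r^a+N^{-1/2}+(Nn^2)^{-\theta}\lesssim\min(\delta_K,\delta_\phi)$.

**(2) Variance.** Lemma 1(i) and (10) give

$$
E(\hat D[f]^2\mid\mathcal F)/S\preceq\Gamma^2+\lambda^2/(nh_1),
$$

and similarly for $g$. The three factors of $\Psi$ are also independent given $\mathcal F_1$, and their conditional means are independent given $\mathcal F$. Therefore (6), (8), (9) and Jensen's inequality yield

$$
E[\{E(\Psi\mid\mathcal F_1)\}^2]\lesssim V,\qquad E\Psi^2\lesssim VN/\log N,
$$

where

$$
V=\Phi(b)+\frac{\Phi(b+2)}{n}\Big(\frac1{h_1}+\frac1{h_2}\Big)+\frac{\Phi(b+4)}{n^2h_1h_2}.
$$

If $a>4$, then $b+4<a$, and all three values of $\Phi$ are bounded. If $a\le4$, then $b=0$. In that case, (11) and $r^{-2}\log n\lesssim n$ give $\Phi(2)/n\lesssim n^{-1}+r^a$ and $\Phi(4)/n^2\lesssim n^{-2}+r^a$. Since $h_1h_2\gtrsim r^a$, in both cases

$$
V\lesssim\{1+(nh_1)^{-1}\}\{1+(nh_2)^{-1}\}.
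$$

**(3) Pooling.** A group average is a U-statistic with symmetric kernel $\Psi$, based on $N'\asymp N/\log N$ subjects. The curve and data of subject 1 are $\mathcal F_1$-measurable. Hoeffding's variance formula therefore bounds its variance by a constant times

$$
V/N'+VN/(N'^2\log N)\lesssim V\log N/N.
$$

Each group average is within two standard deviations of $E\Psi$ with probability at least $3/4$. The groups are independent. By Hoeffding's inequality, the probability that at least half of them fail is at most $\exp(-\lceil8\log N\rceil/8)\le1/N$. ∎

**Proof of Theorem 2.** Let $j$ be the level in Step 4 and put $h=2^{-j}$. Then $h^2\ge h^{2\beta}\asymp\delta_K\gtrsim r^a$. Apply Lemma 4 with $h_1=h_2=h$ to all pairs $h^{-1/2}\psi_{jv}$, $h^{-1/2}\psi_{jw}$. There are $O(h^{-2})=O(N^{1/2})$ such pairs, so the bounds hold simultaneously with probability tending to one.

Since $\sup_s\sum_v|\psi_{jv}(s)|\lesssim h^{-1/2}$, we obtain

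$$
\|\hat K-P_jKP_j\|_\infty\lesssim\delta_K+\frac1h\Big(\frac{\log N}{Nn^2}\Big)^{1/2}\lesssim\delta_K+h^{-1}\delta_K^{1+1/(2\beta)}\lesssim\delta_K.
$$

Applying (4) in each variable gives $\|P_jKP_j-K\|_\infty\lesssim h^{2\beta}\asymp\delta_K$. ∎

**Proof of Theorem 3.** Condition also on $I_2$, and suppose that $\|\hat K-K\|_\infty\lesssim\delta_K$. Write $\rho=\rho_k$ and $\phi=\phi_k$. Weyl's inequality and the Davis–Kahan theorem give, for a suitable sign,

$$
|\bar\rho-\rho|+\|\bar\phi-\phi\|\lesssim\delta_K.
$$

By Assumption 4, $\bar\rho$ is at distance at least $1/(2L)$ from zero and from the rest of the spectrum of $\hat K$. Thus $H$ is bounded on $L^2$.

The identities $\bar\phi=\hat K\bar\phi/\bar\rho$ and $\phi=K\phi/\rho$ give $\|\bar\phi\|_\infty\lesssim1$ and $\|\bar\phi-\phi\|_\infty\lesssim\delta_K$. The identity $\bar\rho Hf=f-\langle f,\bar\phi\rangle\bar\phi+\hat KHf$ shows that $H$ is also bounded on $L^\infty$.

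Apply $H$ to $(\bar\rho-\hat K)\phi=(\bar\rho-\rho+K-\hat K)\phi$. Since $H\bar\phi=H\hat K\bar\phi=0$,

$$
\phi-\langle\phi,\bar\phi\rangle\bar\phi=HK\bar\phi+H(\bar\rho-\rho+K-\hat K)(\phi-\bar\phi).
$$

Also $1-\langle\phi,\bar\phi\rangle=\|\phi-\bar\phi\|^2/2$. It follows that

$$
\|\hat\phi_k-\phi\|_\infty\lesssim\delta_K^2+\|\hat g-K\bar\phi\|_\infty .
$$

Here $\delta_K^2\lesssim\delta_\phi$, because $2\beta/(2\beta+1)>1/2$.

For the second term, let $h=2^{-j}$ correspond to Step 5. Apply Lemma 4 on $I_3$ with $f=h^{-1/2}\psi_{jv}$, $g=\bar\phi$, $h_1=h$ and $h_2=1$. With probability tending to one,

$$
\|\hat g-P_jK\bar\phi\|_\infty\lesssim\delta_\phi+\Big(\frac{\log N}{Nnh}\Big)^{1/2}\lesssim\delta_\phi,
$$

since $\log N/(Nn)\lesssim\delta_\phi^{1/\theta}\asymp\delta_\phi^2h$. Finally, $\|K\bar\phi\|_{(2\beta)}\le L$, so (4) gives $\|P_jK\bar\phi-K\bar\phi\|_\infty\lesssim\delta_\phi$. ∎

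### A.3 Proof of Theorem 4

The last term of the lower bound combines the random signs of Ingster (1993) with the moment matching of Lepski et al. (1999). We need the following standard consequence of duality.

**Lemma 5.** *For each integer $\ell\ge1$, there are probability measures $\nu_0,\nu_1$ on $\{0\}\cup[(2\ell)^{-2},1]$ with equal moments up to order $\ell$, such that $\nu_0\{0\}\ge2/3$ and $\nu_1\{0\}=0$.*

*Proof.* A polynomial $f$ of degree at most $\ell$ satisfies Markov's inequality $\|f'\|_\infty\le2\ell^2\|f\|_\infty$ on $[0,1]$. Hence

$$
|f(0)|\le\|f\|_\infty\le2\max_{[(2\ell)^{-2},1]}|f|.
$$

By the Hahn–Banach and Riesz theorems, there is a signed measure $\chi$ on $[(2\ell)^{-2},1]$, of total variation at most 2, with $\int f\,d\chi=f(0)$ for all such $f$. Its total mass is one, so its positive part $\chi_+$ has mass $m_+\le3/2$. Take $\nu_0=(\delta_0+\chi_-)/m_+$ and $\nu_1=\chi_+/m_+$, where $\delta_0$ is the point mass at zero. ∎

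**Proof of Theorem 4.** We use the two-point bound (Tsybakov, 2009, Section 2.2 and Theorem 2.2). Suppose two models have targets at distance at least $2\delta$. Suppose also that their data laws have bounded Kullback–Leibler divergence, or total variation distance at most $1/2$. Then under one of the models, any estimator errs by at least $\delta$ with probability bounded away from zero. It suffices to give such a pair for each term of the rate. Revealing latent variables can only increase either discrepancy.

**(1) Preparations.** Fix an integer $d>\max(a+4,k)$. Let $e_1,\dots,e_d$ be an orthonormal basis of the space $\mathcal E$ of polynomials of degree less than $d$. Put $G=\sum_{l\le d}l^{-1}Z_le_l$, with independent standard normal $Z_l$. By sign symmetry, the Kendall function of $G$ is

$$
K^G=\sum_l\rho_l^Ge_l\otimes e_l,\qquad\rho_l^G=E\frac{l^{-2}Z_l^2}{\sum_ii^{-2}Z_i^2}.
$$

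Exchanging $Z_l$ and $Z_{l+1}$ in the formula for $\rho_{l+1}^G$ shows that $\rho_l^G>\rho_{l+1}^G$.

Choose a smooth function $\omega$, compactly supported in $(0,1)$ and orthogonal to $\mathcal E$, with $\|\omega\|=1$. For an integer $B$, put $\omega_v(t)=\omega(Bt-v+1)$, $v=1,\dots,B$. These functions have disjoint supports and are orthogonal to $\mathcal E$. They satisfy $\|\omega_v\|^2=1/B$ and $\|\sum_vc_v\omega_v\|_{(\gamma)}\lesssim B^\gamma\max_v|c_v|$.

In every model below, $\Upsilon$ is bounded and $R$ has bounded moments of all orders. Also $K\to K^G$ in operator norm, which gives Assumption 4. To check Assumption 3, suppose that $\|D\|$ is at least the length of a $d$-dimensional Gaussian vector whose covariance is bounded below. Then $\Gamma\le\Upsilon\Lambda$, Hölder's inequality and $a+4<d$ give

$$
E(\Gamma^4\Upsilon^q\Lambda^a)\lesssim E\Lambda^{a+4}\lesssim1, \tag{12}
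$$

which implies (3). This covers the models in parts (2)–(4).

**(2) The term $N^{-1/2}$.** Compare $X=G$ with its rotation by the angle $N^{-1/2}$ in the plane of $e_k$ and $e_{k+1}$. The divergence between the laws of $N$ complete curves is bounded. Both $K$ and $\phi_k$ change by $\gtrsim N^{-1/2}$.

**(3) The term $(NM)^{-\theta}$ for $\phi_k$.** Let $B=\lceil(NM)^{1/(4\beta+1)}\rceil$. Compare $G$ with the process in which $e_k$ is replaced by

$$
e_k'=(e_k+B^{-2\beta}\omega_1)/(1+B^{-4\beta-1})^{1/2}.
$$

The norm $\|e_k'\|_{(2\beta)}$ is bounded, so Assumption 2 holds. The $k$th eigenfunction becomes $e_k'$, which is at uniform distance $\gtrsim B^{-2\beta}$ from $\pm e_k$. After the $Z_l$ are revealed, the divergence is $\lesssim NM\|e_k'-e_k\|^2\lesssim NMB^{-4\beta-1}\le1$.

**(4) The term $(NM^2)^{-\beta/(2\beta+1)}$ for $K$.** Let $B=\lceil(NM^2)^{1/(4\beta+2)}\rceil$ and

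$$
X=G+B^{-\beta}(\vartheta_1\omega_1+\vartheta_2\omega_2).
$$

The $\vartheta_v$ are symmetric signs independent of $G$. They are independent of each other in the first model and equal in the second.

Let $\tilde\vartheta_v$ be the difference of the $v$th signs of two subjects. By sign symmetry, $K$ is the sum of a kernel in $\mathcal E\otimes\mathcal E$ with trace at most one and the kernel

$$
B^{-2\beta}\sum_{v,w\le2}E(\tilde\vartheta_v\tilde\vartheta_w/Q)\,\omega_v\otimes\omega_w.
$$

Since $EQ^{-1}\lesssim1$, Assumption 2 holds. The coefficient $E(\tilde\vartheta_1\tilde\vartheta_2/Q)$ is zero in the first model and bounded away from zero in the second. Integrating against $B^2\omega_1\otimes\omega_2$, which has bounded $L^1$ norm, shows that the two kernels are at uniform distance $\gtrsim B^{-2\beta}$.

For one subject, reveal $G$ and put

$$
z_v=B^{-2\beta}\sum_j\omega_v(t_j)^2,\qquad y_v=B^{-\beta}\sum_j\omega_v(t_j)\{Y_j-G(t_j)\}. \tag{13}
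$$

Given the times and signs, the $y_v$ are independent $N(\vartheta_vz_v,z_v)$ variables. The likelihood ratio of the second model to the first is $1+\tanh y_1\tanh y_2$. Given the times, the $\chi^2$ divergence is thus

$$
\prod_{v\le2}E\tanh^2y_v\le\prod_{v\le2}\min(1,z_v+z_v^2)\le4z_1z_2.
$$

Since $E(z_1z_2)\le M^2B^{-4\beta-2}\le1/N$, the total Kullback–Leibler divergence is at most 4.

**(5) The term $(M^\theta\log N)^{-a}$.** For a small constant $c_1>0$, put

$$
B=\lceil M^{2/(4\beta+1)}\rceil,\qquad\ell=\lceil\log N\rceil,\qquad s_N=c_1B^{-\beta}/\ell,\qquad\pi_N=s_N^{a/2}.
$$

Let $G'$ be defined as $G$, with $e_k$ and $e_{k+1}$ replaced by $(e_k+e_{k+1})/\sqrt2$ and $(e_k-e_{k+1})/\sqrt2$. In model $\iota\in\{0,1\}$, a subject is *ordinary* with probability $1-\pi_N$, and then $X=G$. Otherwise it is *clustered*, and

$$
X=s_NG'+B^{-\beta}\sqrt U\sum_{v=1}^B\vartheta_v\omega_v.
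$$

Here $U\sim\nu_\iota$ is given by Lemma 5, the $\vartheta_v$ are symmetric signs, and all variables are independent.

**(i) Both models belong to $\mathcal P$.** By sign symmetry and exchangeability of the bumps,

$$
K^{(\iota)}=\sum_{l,l'}A^{(\iota)}_{ll'}e_l\otimes e_{l'}+w_\iota\sum_v\omega_v\otimes\omega_v,
$$

where $w_\iota$ is the trace of the second part. For a pair with one subject of each type, $Q=\|\zeta\|^2+B^{-2\beta}U$, where $\zeta=G-s_NG'$. Therefore

$$
w_\iota\le\pi_N^2+2\pi_NB^{-2\beta}E\|\zeta\|^{-2}\lesssim B^{-2\beta},
$$

where we used $a\ge2$. This gives Assumption 2.

Pairs containing an ordinary subject satisfy (12). For two clustered subjects, let $\Omega$ be the event that their signs differ in at least $B/4$ places. Hoeffding's inequality gives $P(\Omega^c)\le e^{-B/8}$. On $\Omega$,

$$
Q\ge s_N^2\|G_1'-G_2'\|^2+B^{-2\beta}\max(U_1,U_2)/4, \tag{14}
$$

and so $\Gamma\lesssim1$. Whether or not $\Omega$ occurs, $\Gamma\lesssim\sqrt B$ and

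$$
\Lambda\lesssim s_N^{-1}(1+\|G_1'\|+\|G_2'\|)/\|G_1'-G_2'\|.
$$

The last bound is independent of $\Omega$. These pairs therefore contribute $\lesssim\pi_N^2s_N^{-a}(1+B^2e^{-B/8})\lesssim1$ to $E(\Gamma^4\Upsilon^q\Lambda^a)$. This gives Assumption 3.

**(ii) The targets are separated.** Ordinary pairs contribute equally to $A^{(0)}$ and $A^{(1)}$.

For mixed pairs, expand $(1+x)^{-1}$ in $x=B^{-2\beta}U/\|\zeta\|^2$ through degree $j-1$, where $j=\lceil a/2\rceil$. The remainder is at most $x^j$ in absolute value, and $E\|\zeta\|^{-2j}\lesssim1$ because $2j<d$. The polynomial terms have the same expectation in both models. Mixed pairs thus contribute $O(\pi_NB^{-a\beta})$ to $A^{(0)}-A^{(1)}$. This is $o(\pi_N^2)$, since $B$ is at least a positive power of $N$.

Now consider the $(k,k+1)$ entry for two clustered subjects, given $U_1$ and $U_2$. If $U_1=U_2=0$, it equals $c_0=(\rho_k^G-\rho_{k+1}^G)/2>0$. Otherwise $\max(U_1,U_2)\ge(2\ell)^{-2}$. By (14), the absolute value of the entry is then at most $e^{-B/8}+Cc_1^2$, which is at most $c_0/9$ for small $c_1$.

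The event $U_1=U_2=0$ has probability at least $4/9$ in model 0 and probability zero in model 1. Hence

$$
A^{(0)}_{k,k+1}-A^{(1)}_{k,k+1}\ge\{2c_0/9-o(1)\}\pi_N^2,\qquad\|A^{(0)}-A^{(1)}\|\lesssim\pi_N^2. \tag{15}
$$

In particular, $\|K^{(0)}-K^{(1)}\|_\infty\gtrsim\pi_N^2\asymp(M^\theta\log N)^{-a}$.

In both models, the first $k+1$ eigenfunctions lie in $\mathcal E$ and, with suitable signs, converge to $e_1,\dots,e_{k+1}$. By (15),

$$
\pi_N^2\lesssim\langle\phi^{(1)}_{k+1},(K^{(0)}-K^{(1)})\phi_k^{(0)}\rangle=(\rho_k^{(0)}-\rho_{k+1}^{(1)})\langle\phi^{(1)}_{k+1},\phi_k^{(0)}\rangle\le\min_\pm\|\phi_k^{(0)}\pm\phi_k^{(1)}\|.
$$

The last step uses that the eigenvalues lie in $[0,1]$ and that $\phi_{k+1}^{(1)}\perp\phi_k^{(1)}$.

**(iii) The data laws are close.** For one subject, reveal its type and its component in $\mathcal E$. These variables and the times have the same law in both models, and the conditional laws differ only for a clustered subject. Define $z_v$ and $y_v$ by (13), with $s_NG'$ in place of $G$.

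By Chernoff's bound, each of the $B$ cells contains at most $2M/B$ times, except with probability at most $Be^{-M/(3B)}$. In that case, $\sum_vz_v^2\lesssim M^2B^{-4\beta-1}\le1$.

Given the times, the likelihood ratio of $U=u$ to $U=0$ is

$$
\mathcal L_u=\prod_ve^{-uz_v/2}\cosh(\sqrt u\,y_v).
$$

Writing $E_0$ for expectation under $U=0$, we have

$$
E_0(\mathcal L_u\mathcal L_{u'})=\prod_v\cosh(z_v\sqrt{uu'})=\sum_{j\ge0}\gamma_j(uu')^j,\qquad0\le\gamma_j\le\frac{(\sum_vz_v^2/2)^j}{j!}.
$$

The bound on $\gamma_j$ holds because the power series of $\cosh x$ is dominated term by term by that of $e^{x^2/2}$. Since the first $\ell$ moments of $\nu_0$ and $\nu_1$ agree,

$$
E_0\Big\{\int\mathcal L_u\,d(\nu_0-\nu_1)\Big\}^2=\sum_{j>\ell}\gamma_j\Big\{\int u^j\,d(\nu_0-\nu_1)\Big\}^2\le\sum_{j>\ell}\frac{C^j}{j!}\le N^{-4}.
$$

By the Cauchy–Schwarz inequality, the conditional total variation distance is at most $N^{-2}$. For all $N$ subjects, the distance is at most $N\{N^{-2}+Be^{-M/(3B)}\}$. This tends to zero, because $M/B\gtrsim M^{3/5}$ and $M\ge N^\alpha$. ∎
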